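\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\Dkl}{\mathrm{D_{KL}}}
\newcommand{\MC}{\mathcal{C}}
\newcommand{\MD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\operatorname{kl}}

\begin{document}
\title{Iterative proportional fitting for a continuum of pushforward constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the iterative proportional fitting procedure (IPFP) for a possibly uncountable family of pushforward constraints. Each cycle is drawn at random, and the models may include observation noise. If some solution has finite Kullback--Leibler (KL) divergence from the reference measure, we prove that the iterates converge in KL-divergence and total variation, almost surely on the event that the reweighting factors stay bounded. Without noise, the limit is the information projection. Boundedness is automatic for several kinds of data and can always be enforced by trimming. It is also the exact threshold: for every bound that tends to infinity, however slowly, we construct a countable family for which KL convergence fails. For finitely many models with finitely valued noise, no bound is needed. As applications, we obtain the convergence of an averaged calibration method of Chi and the strong convergence of the continuous Richardson--Lucy iteration for kernels bounded above and below.
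\end{abstract}

\section{Introduction}
The iterative proportional fitting procedure (IPFP) was introduced to adjust a table to known margins \cite{DS}, and is now also known as Sinkhorn's algorithm. Shi and Estep \cite{SE} use it to calibrate computer models. Given models $Q_1,\dots,Q_t$ on a parameter space $\Lambda$, data distributions $\mu_1,\dots,\mu_t$ and a reference measure $P_0$, they seek the information projection (I-projection)
\[
P^*=\arg\min\{\Dkl(P\Vert P_0):\ {Q_j}_\sharp P=\mu_j,\ j=1,\dots,t\}.
\]
IPFP visits the models cyclically and multiplies the current measure $P$ by the reweighting factor $(d\mu_j/d{Q_j}_\sharp P)\circ Q_j$. Their main result \cite[Theorem 2.2]{SE} gives convergence to $P^*$ under three assumptions: the minimum is finite, the factors are uniformly bounded, and the accumulated logarithms of the factors are uniformly integrable.

\textbf{Calibration with a continuum of models.}
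The index of a model often stands for a time, a location or a viewing direction, and then ranges over a continuum. Such a family cannot be visited cyclically, so we draw each cycle at random. We also allow noisy observations $\mathbf Y=Q(\boldsymbol\lambda,\boldsymbol\epsilon)$.

This raises a new difficulty. The decrease of the KL-divergence controls the error in a \emph{freshly drawn} constraint. The density of an iterate is determined by the constraints \emph{already drawn}, which may form a null set and never be visited again. We pass from the former to the latter with an exponential supermartingale.

\textbf{Related convergence results.}
Csisz\'ar \cite{Cs} proves convergence on finite spaces. Two continuous marginals are treated under regularity conditions in \cite{Ru,NW}, and by Brannan and Gerolin \cite{BG} for integrable costs with an integrable separable lower bound. Several marginals with a bounded cost are treated in \cite{DG}. For pushforward constraints, the revised version of \cite{Ji} assumes an entropy-consistency condition on the iterates. All these results concern a fixed finite list of noiseless constraints. Kostic and Salzo \cite{KS} allow uncountably many constraints in random order, in a finite-dimensional space.

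With noise, our update is the Richardson--Lucy step \cite{Ri,Lu}. The results known to us for its continuous version give weak convergence of the iterates \cite{REI,HLR}. A special case is the averaged method of Chi \cite{Chi}, whose convergence is described as unknown in \cite{SE}.

\textbf{Ideas taken from earlier work.}
The monotonicity of the KL-divergence along the iterates is classical \cite{Cs,CT}. Comparing all earlier iterates with a late one whose error is unusually small is a device of Boyle and Dykstra \cite{BD} and Jones \cite{Jo} in Hilbert space. Combining an exponential supermartingale with a change of measure is familiar from PAC-Bayesian inequalities \cite{Se}. Trimming of weights is standard in importance sampling \cite{Io}.

\textbf{Summary.}
\begin{itemize}
\item We extend \cite[Theorem 2.2]{SE} to arbitrary measurable families of possibly noisy constraints, with no uniform integrability assumption (Theorem~\ref{thm:main}). If the factors are trimmed at a constant level, finiteness of the minimum is the only hypothesis (Corollary~\ref{cor:auto}).
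\item In this generality, the constant bound on the factors cannot be replaced by any bound that tends to infinity (Theorem~\ref{thm:sharp}).
\item No bound is needed for finitely many models with finitely valued noise (Theorem~\ref{thm:finite}), which covers Chi's method. Even there, finiteness of the minimum cannot be weakened to absolute continuity (Proposition~\ref{prop:entropy}).
\end{itemize}

Subsection~\ref{sec:pre} fixes notation. Section~\ref{sec:main} states the results, Section~\ref{sec:app} gives applications, and Section~\ref{sec:con} lists open questions. The longer proofs are collected in Section~\ref{sec:proofs}.

\subsection{Preliminary}\label{sec:pre}
Let $\Lambda$, $\MD$ and $\Theta$ be measurable spaces. For each $\theta\in\Theta$ we are given a Markov kernel $K_\theta(\lambda,dy)$ from $\Lambda$ to $\MD$, jointly measurable in $(\theta,\lambda)$, and a probability measure $\mu_\theta$ on $\MD$, measurable in $\theta$. Write
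\[
K_\theta P=\int K_\theta(\lambda,\cdot)\,P(d\lambda),\qquad
K_\theta^*f(\lambda)=\int f(y)\,K_\theta(\lambda,dy).
\]
A model is \emph{noiseless} if $K_\theta(\lambda,\cdot)=\delta_{Q_\theta(\lambda)}$, so that $K_\theta P={Q_\theta}_\sharp P$. It has \emph{finite noise} if $K_\theta(\lambda,\cdot)=\sum_l\pi_{\theta,l}\,\delta_{Q_{\theta,l}(\lambda)}$ is a finite sum with constant weights $\pi_{\theta,l}>0$. Countably many different output spaces are accommodated by taking their disjoint union.

Fix $t\ge1$ and a probability measure $\rho$ on $\Theta^t$, the law of one cycle. Let $\bar\rho$ be the average of its $t$ marginals, and put
\[
\MC=\{P\in\mathcal P(\Lambda):K_\theta P=\mu_\theta\text{ for $\bar\rho$-a.e. }\theta\}.
\]
This set is convex and closed in total variation. By \cite[Theorem 2.1]{Cs}, $\Dkl(\cdot\Vert P_0)$ has a unique minimizer $P^*$ on such a set whenever its infimum is finite.

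If $\Theta$ is uncountable, we assume that the $\sigma$-algebras of $\Lambda$ and $\MD$ are countably generated. Then Radon--Nikodym derivatives of kernels have jointly measurable versions \cite[V.58]{DM}, which we always use. After deleting a $\bar\rho$-null set from $\Theta$, we may assume that
\begin{equation}\label{eq:all}
P\in\MC,\ P\ll P_0\quad\Longrightarrow\quad K_\theta P=\mu_\theta\ \text{ for every }\theta.
\end{equation}
This is clear for countable $\Theta$. Otherwise $L^1(P_0)$ is separable, and we delete the exceptional sets of a countable dense subset of $\{P\in\MC:P\ll P_0\}$, as in \cite[Proposition 3.5]{KS}.

We use the Hellinger distance, $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, which does not increase under a Markov kernel. The total variation norm is the $L^1$ norm of the density. Finally, we use the convex function $\Phi(x)=e^{-x}-1+x$, which satisfies
\begin{equation}\label{eq:Phi}
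\Phi(x)\ge \frac{x^2}{2+|x|}.
\end{equation}
For $x\le0$ this follows from the exponential series, and for $x\geq0$ it is equivalent to $\tanh(x/2)\le x/2$.

\section{The convergence of IPFP with random cycles}\label{sec:main}
Fix a trimming level $T\in[e^2,\infty]$. One step with index $\theta$ takes $P$ to $P'$, where
\begin{equation}\label{eq:step}
\nu=K_\theta P,\qquad w=\frac{d\mu_\theta}{d\nu},\qquad
v=\frac{w\wedge T}{\int (w\wedge T)\,d\nu},\qquad dP'=(K_\theta^*v)\,dP.
\end{equation}
We call $v$ the \emph{factor} and $a=\int\ln v\,d\mu_\theta$ the \emph{gain} of the step. If $T=\infty$ and the model is noiseless, this is the usual IPFP step.

Let $\omega_n=(\theta_{n,1},\dots,\theta_{n,t})$, $n\ge1$, be independent with law $\rho$, and let $\mathcal F_n=\sigma(\omega_1,\dots,\omega_n)$. Cycle $n$ starts at $P_{n,0}=P_{n-1}$, obtains $P_{n,j}$ from $P_{n,j-1}$ by the step with index $\theta_{n,j}$, and ends at $P_n=P_{n,t}$. Its factors are $v_{n,j}$ and its total gain is $A_n$. The cyclic procedure of \cite{SE} is the noiseless, untrimmed case in which $\rho$ is a point mass.

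\begin{assumption}\label{as:fin}
$\inf_{P\in\MC}\Dkl(P\Vert P_0)<\infty$.
\end{assumption}

The next lemma, proved in Subsection~\ref{pf:step}, describes one step.

\begin{lemma}\label{lem:step}
Suppose that $K_\theta\bar P=\mu_\theta$ and $\Dkl(\bar P\Vert P)<\infty$. Then \eqref{eq:step} is well defined, $\ln v\in L^1(\mu_\theta)$, and
\begin{enumerate}[(a)]
\item $\Dkl(\bar P\Vert P')\le\Dkl(\bar P\Vert P)-a$, with equality for a noiseless model;
\item $\int\Phi(\ln v)\,d\mu_\theta\le a$;
\item $H^2(\mu_\theta,K_\theta P)\le a$, $H^2(P,P')\le a$ and $v\le Te^a$.
\end{enumerate}
\end{lemma}

Taking $\bar P=P^*$ shows that the procedure is well defined under Assumption~\ref{as:fin}. For any $\omega=(\theta_1,\dots,\theta_t)$, let $v^\omega_{n,j}$ and $a^\omega_{n,j}$ be the factors and gains that the cycle $\omega$ would produce from $P_{n-1}$. Define the expected gain and the mean error by
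\[
\alpha_n=\int\sum_{j=1}^t a^\omega_{n,j}\,\rho(d\omega)=\E[A_n\mid\mathcal F_{n-1}],\qquad
\mathcal E(P)=\int H^2(\mu_\theta,K_\theta P)\,\bar\rho(d\theta).
\]

\begin{proposition}\label{prop:basic}
Under Assumption~\ref{as:fin}, $\sum_nA_n\le\Dkl(P^*\Vert P_0)$. Almost surely, $\sum_n\alpha_n<\infty$ and there are integers $n_k\to\infty$ with $n_k\,\mathcal E(P_{n_k})\to0$.
\end{proposition}
\begin{proof}
The first claim follows from Lemma~\ref{lem:step}(a), and taking expectations gives $\E\sum_n\alpha_n<\infty$. By Lemma~\ref{lem:step}(c) and the triangle inequality,
$H(\mu_{\theta_j},K_{\theta_j}P_{n-1})\le\sum_{i\le j}(a^\omega_{n,i})^{1/2}$.
Hence $\mathcal E(P_{n-1})\le t\alpha_n$. So $\mathcal E(P_n)$ is summable, which forces $\liminf_n n\,\mathcal E(P_n)=0$.
\end{proof}

The mean error enters our estimates through the following inequality.

\begin{lemma}\label{lem:change}
Let $\mu,\nu$ be probability measures, $U>0$, and $\phi\le U$ a bounded measurable function. Then
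\[
\int\phi\,d\nu\le\int\phi\,d\mu+\frac1U\int\phi^2\,d\mu+2U H^2(\mu,\nu).
\]
\end{lemma}
\begin{proof}
Let $x^2$ and $y^2$, with $x,y\geq 0$, be densities of $\nu$ and $\mu$. Integrate
\[
\phi\,(x^2-y^2)=\phi\,(x-y)^2+2\phi y(x-y)\le 2U(x-y)^2+\phi^2y^2/U.\qedhere
\]
\end{proof}

We say that the procedure \emph{converges} along a sample path if there is $P_\infty\in\MC$ such that
\begin{enumerate}
\item $\Dkl(P_\infty\Vert P_{n,j})\to0$ as $n\to\infty$, for every $j$;
\item $\Vert P_{n,j}-P_\infty\Vert_{TV}\to0$ as $n\to\infty$, for every $j$;
\item $P_\infty=P^*$ if all models are noiseless.
\end{enumerate}
The following criterion is proved in Subsection~\ref{pf:crit}.

\begin{lemma}\label{lem:crit}
Let Assumption~\ref{as:fin} hold, and fix a sample path and $(n_k)$ as in Proposition~\ref{prop:basic}. Suppose there are numbers $\delta_m$ with $\liminf_m\delta_m=0$ such that, for all large $m$ and all $R\ge2$,
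\begin{equation}\label{eq:crit}
\limsup_{k\to\infty}\int\Big(\ln\frac{dP_{n_k}}{dP_m}\Big)\wedge R\;dP_{n_k}\le\delta_m.
\end{equation}
Then the procedure converges along this path.
\end{lemma}

We now state the main theorem, whose proof is in Subsection~\ref{pf:main}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:fin}, the procedure converges almost surely on the event
\[
\mathcal B=\Big\{\limsup_{n\to\infty}\ \max_j\ \Vert v_{n,j}\Vert_{L^\infty(\mu_{\theta_{n,j}})}<\infty\Big\}.
\]
\end{theorem}

The event $\mathcal B$ can be guaranteed by conditions that do not involve the iterates.

\begin{corollary}\label{cor:auto}
Under Assumption~\ref{as:fin}, the procedure converges almost surely in each of the following cases:
\begin{enumerate}[(a)]
\item $T<\infty$;
\item for some $\beta>0$, every $\mu_\theta$ is carried by atoms of mass at least $\beta$;
\item for some $B<\infty$, $\mu_\theta\le B\,K_\theta(\lambda,\cdot)$ for all $\theta$ and $\lambda$.
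\end{enumerate}
\end{corollary}
\begin{proof}
Every gain is at most $D=\Dkl(P^*\Vert P_0)$. In case (a), $v\le Te^D$. In case (b), Lemma~\ref{lem:step}(b) and $\Phi(x)\ge x-1$ give $\ln v\le1+D/\beta$. In case (c), $w\le B$.
\end{proof}

The constant bound in Theorem~\ref{thm:main} cannot be relaxed, even for countably many noiseless models. The construction is in Subsection~\ref{pf:sharp}.

\begin{theorem}\label{thm:sharp}
Let $1\le B_n\to\infty$ and $\eta\in(0,1)$. There is a problem with $t=1$, $T=\infty$ and countably many noiseless, finitely valued models, in which $\MC=\{P^*\}$, $\Dkl(P^*\Vert P_0)=1$ and $\ln(dP^*/dP_0)$ is bounded, such that with probability at least $1-\eta$,
\[
\Vert v_{n,1}\Vert_\infty\le B_n\quad\text{and}\quad\Dkl(P^*\Vert P_n)\ge1-\eta\qquad\text{for every }n.
\]
\end{theorem}

Trimming step $n$ at level $B_n$ has no effect on this event. Thus a constant trimming level gives almost sure KL convergence for every problem satisfying Assumption~\ref{as:fin}, and no sequence of levels tending to infinity does.

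Finite families behave differently. The next two results are proved in Subsections~\ref{pf:finite} and~\ref{pf:entropy}.

\begin{theorem}\label{thm:finite}
Suppose that $\Theta$ is finite and every model has finite noise. Under Assumption~\ref{as:fin} alone, the procedure converges almost surely.
\end{theorem}

\begin{proposition}\label{prop:entropy}
There are two noiseless constraints and a reference $P_0$ such that cyclic IPFP does not converge setwise, although some $\bar P\in\MC$ is equivalent to $P_0$ and $\ln(d\bar P/dP_0)\in L^p(\bar P)$ for all $0<p<1$.
\end{proposition}

\section{Applications}\label{sec:app}
Assumption~\ref{as:fin} is in force throughout this section.

\subsection{A continuum of experimental conditions}
Let $Q_s(\lambda)$ be the model output at time $s\in[0,1]$, and prescribe its law at every time. Fit the data at one uniformly drawn time per step, with factors trimmed at $T=8$. By Corollary~\ref{cor:auto}(a), the iterates converge almost surely to the I-projection onto the measures that match the data at almost every time. If the outputs are grouped into bins whose data probabilities are bounded below, untrimmed IPFP converges by Corollary~\ref{cor:auto}(b).

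Similarly, let $\Lambda=\mathbb R^l$ and $Q_\theta(\lambda)=\langle\theta,\lambda\rangle$, with $\theta$ uniform on the sphere, and let the data come from a distribution $P_\Lambda$. Characteristic functions show that $\MC=\{P_\Lambda\}$. So the trimmed procedure recovers $P_\Lambda$ from one-dimensional data, with $\Dkl(P_\Lambda\Vert P_n)\to0$ almost surely.

\subsection{Averaged projections}
Given $Q_1,\dots,Q_r$, consider the single noisy model $\mathbf Y=(J,Q_J(\boldsymbol\lambda))$, where $J$ is independent and uniform on $\{1,\dots,r\}$. For $T=\infty$, the step \eqref{eq:step} becomes
\[
dP'=\frac1r\sum_{j=1}^r\frac{d\mu_j}{d{Q_j}_\sharp P}(Q_j(\lambda))\,dP.
\]
This is the average of the $r$ I-projections, that is, Chi's method as described in \cite{SE}. By Theorem~\ref{thm:finite}, it converges in KL-divergence and total variation to a measure satisfying all $r$ constraints.

\subsection{Deconvolution}
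Let $K(\lambda,dy)=k(\lambda,y)\,dy$ with $0<c_1\le k\le c_2<\infty$, and let $g$ be the data density. For $T=\infty$, the step \eqref{eq:step} is the Richardson--Lucy iteration
\[
p_{n+1}(\lambda)=p_n(\lambda)\int\frac{k(\lambda,y)\,g(y)}{\int k(\lambda',y)\,p_n(\lambda')\,d\lambda'}\,dy.
\]
Corollary~\ref{cor:auto}(c) applies with $B=c_2/c_1$. Hence $p_n$ converges in $L^1$ and in KL-divergence to a solution of $\int k(\lambda,\cdot)p(\lambda)\,d\lambda=g$. The same holds for a cycle of several such kernels, which is the ordered-subsets iteration studied in \cite{HLR}.

\section{Conclusions and future directions}\label{sec:con}
IPFP with random cycles converges for a general family of constraints when the problem has finite value and the factors stay bounded. No divergent bound on the factors suffices. Two questions remain open here. Theorem~\ref{thm:sharp} concerns KL convergence, and we do not know whether total variation convergence survives under slowly growing bounds. For noisy models, we have not identified which element of $\MC$ is selected.

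\begin{thebibliography}{99}
\bibitem{BD} J.~P. Boyle and R.~L. Dykstra. A method for finding projections onto the intersection of convex sets in Hilbert spaces. In {\em Advances in Order Restricted Statistical Inference}, pages 28--47. Springer, 1986.
\bibitem{BG} Z.~Brannan and A.~Gerolin. Entropy optimal transport with integrable costs: duality and convergence of the Sinkhorn algorithm. arXiv:2612.50181, 2027.
\bibitem{Chi} J.~Chi. {\em Sliced inverse approach and domain recovery for stochastic inverse problems}. PhD thesis, Colorado State University, 2021.
\bibitem{Cs} I.~Csisz\'ar. I-divergence geometry of probability distributions and minimization problems. {\em Ann. Probab.}, 3:146--158, 1975.
\bibitem{CT} I.~Csisz\'ar and G.~Tusn\'ady. Information geometry and alternating minimization procedures. {\em Statist. Decisions}, Suppl. 1:205--237, 1984.
\bibitem{DM} C.~Dellacherie and P.-A. Meyer. {\em Probabilities and Potential B}. North-Holland, 1982.
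\bibitem{DS} W.~E. Deming and F.~F. Stephan. On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. {\em Ann. Math. Statist.}, 11:427--444, 1940.
\bibitem{DG} S.~Di~Marino and A.~Gerolin. An optimal transport approach for the Schr\"odinger bridge problem and convergence of Sinkhorn algorithm. {\em J. Sci. Comput.}, 85:27, 2020.
\bibitem{HLR} M.~Haltmeier, A.~Leit\~ao, and E.~Resmerita. On regularization methods of EM-Kaczmarz type. {\em Inverse Problems}, 25:075008, 2009.
\bibitem{Io} E.~L. Ionides. Truncated importance sampling. {\em J. Comput. Graph. Statist.}, 17:295--311, 2008.
\bibitem{Ji} T.~Jiang, T.~Butler, T.~Wildey, T.~Kutta, and H.~Wang. Iterative data-consistent inversion with multiple push-forward constraints. arXiv:2603.00033, version of December 2026.
\bibitem{Jo} L.~K. Jones. On a conjecture of Huber concerning the convergence of projection pursuit regression. {\em Ann. Statist.}, 15:880--882, 1987.
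\bibitem{KS} V.~Kostic and S.~Salzo. The method of Bregman projections in deterministic and stochastic convex feasibility problems. arXiv:2101.01704, 2021.
\bibitem{Lu} L.~B. Lucy. An iterative technique for the rectification of observed distributions. {\em Astron. J.}, 79:745--754, 1974.
\bibitem{NW} M.~Nutz and J.~Wiesel. Stability of Schr\"odinger potentials and convergence of Sinkhorn's algorithm. {\em Ann. Probab.}, 51:699--722, 2023.
\bibitem{REI} E.~Resmerita, H.~W. Engl, and A.~N. Iusem. The expectation-maximization algorithm for ill-posed integral equations: a convergence analysis. {\em Inverse Problems}, 23:2575--2588, 2007.
\bibitem{Ri} W.~H. Richardson. Bayesian-based iterative method of image restoration. {\em J. Opt. Soc. Amer.}, 62:55--59, 1972.
\bibitem{Ru} L.~R\"uschendorf. Convergence of the iterative proportional fitting procedure. {\em Ann. Statist.}, 23:1160--1174, 1995.
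\bibitem{Se} Y.~Seldin, F.~Laviolette, N.~Cesa-Bianchi, J.~Shawe-Taylor, and P.~Auer. PAC-Bayesian inequalities for martingales. {\em IEEE Trans. Inform. Theory}, 58:7086--7093, 2012.
\bibitem{SE} H.~Shi and D.~Estep. An iterative procedure for statistical calibration. arXiv:2611.33561, 2026.
\end{thebibliography}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:step}}\label{pf:step}
\begin{proof}
We drop the index $\theta$. By data processing, $\Dkl(\mu\Vert\nu)\le\Dkl(\bar P\Vert P)<\infty$. So $w$ exists and $\ln w,\ln v\in L^1(\mu)$. Jensen's inequality gives $\ln K^*v\ge K^*\ln v$, with equality in the noiseless case. The right side is $\bar P$-integrable with integral $a$. Hence $\bar P\ll P'$, and (a) follows.

Let $s=\int(w-T)^+d\nu$, so that $v=(w\wedge T)/(1-s)$. Then
\[
\int v^{-1}d\mu\le(1-s)\int\max(1,w/T)\,d\nu=(1-s)(1+s/T)\le1,
\]
which proves (b).

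Since $T\ge e^2$, we have $\ln(w\wedge T)\ge2(1-w^{-1/2})$. Integrating against $\mu$ gives
\[
a\ge H^2(\mu,\nu)-\ln(1-s)\ge H^2(\mu,\nu)+s.
\]
This proves the first and last claims of (c). Finally, $\sqrt{K^*v}\ge K^*\sqrt{w\wedge T}$, so
\[
H^2(P,P')\le2-2\int\sqrt{w\wedge T}\,d\nu=\int(\sqrt{w\wedge T}-1)^2d\nu+s\le H^2(\mu,\nu)+s\le a.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:crit}}\label{pf:crit}
\begin{proof}
Since $(\ln x)\wedge2\ge2(1-x^{-1/2})$, \eqref{eq:crit} implies $\limsup_kH^2(P_{n_k},P_m)\le\delta_m$. So $(P_{n_k})$ is Cauchy in the Hellinger distance. Its limit $P_\infty$ is absolutely continuous with respect to every $P_m$. The function $\sqrt{\mathcal E}$ is $1$-Lipschitz for $H$, so $\mathcal E(P_\infty)=0$. Thus $P_\infty\in\MC$, and by \eqref{eq:all} it satisfies every constraint.

Fix a large $m$. Along a further subsequence, $dP_{n_k}/dP_m\to dP_\infty/dP_m$ $P_m$-a.e. Apply Fatou's lemma to the function $x\,((\ln x)\wedge R)\ge-1$ in \eqref{eq:crit}, and let $R\to\infty$. This gives $\Dkl(P_\infty\Vert P_m)\le\delta_m$. By Lemma~\ref{lem:step}(a), $\Dkl(P_\infty\Vert\cdot)$ is nonincreasing along the iterates once it is finite. It therefore tends to zero, and Pinsker's inequality gives convergence in total variation.

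In the noiseless case, $\ln(dP_m/dP_0)=\sum_{i\le m}\sum_j\ln v_{i,j}\circ Q_{\theta_{i,j}}$ is $P_\infty$-integrable with integral $\sum_{i\le m}A_i$. Hence
\[
\Dkl(P_\infty\Vert P_0)=\Dkl(P_\infty\Vert P_m)+\sum_{i\le m}A_i\le\Dkl(P_\infty\Vert P_m)+\Dkl(P^*\Vert P_0).
\]
Letting $m\to\infty$ and using the uniqueness of $P^*$, we get $P_\infty=P^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
\begin{proof}
For an integer $B\ge1$, let $\mathcal B_B$ be the event that $v_{n,j}\le B$ $\mu_{\theta_{n,j}}$-a.e. for all $j$ and all large $n$. It suffices to prove convergence almost surely on $\mathcal B_B$.

\emph{Step 1: a supermartingale.} For $\omega=(\theta_1,\dots,\theta_t)$, define
\[
G_i^\omega=\prod_{j=1}^tK_{\theta_j}^*(v^\omega_{i,j}\wedge B),\qquad
\phi^\omega_{i,j}=(v^\omega_{i,j}\wedge B)^{2t}-1,\qquad
\psi_i=\int\frac1t\sum_{j=1}^tK_{\theta_j}^*\phi^\omega_{i,j}\,\rho(d\omega).
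\]
The function $\psi_i$ on $\Lambda$ is bounded and is determined by $\mathcal F_{i-1}$. The arithmetic--geometric mean inequality and Jensen's inequality give $(G_i^\omega)^2\le1+t^{-1}\sum_jK^*_{\theta_j}\phi^\omega_{i,j}$. Writing $G_i=G_i^{\omega_i}$, we obtain for every $\lambda$
\[
\E[G_i(\lambda)^2\mid\mathcal F_{i-1}]\le1+\psi_i(\lambda)\le e^{\psi_i(\lambda)}.
\]
By Tonelli's theorem, for each $m$ the process
\[
Z_{m,n}=\int\prod_{i=m+1}^nG_i^2e^{-\psi_i}\,dP_m,\qquad n\ge m,
\]
is a nonnegative supermartingale with $Z_{m,m}=1$. It has an almost sure limit $Z_m$, and $\E[Z_m\mid\mathcal F_m]\le1$.

In \eqref{eq:step}, $v$ vanishes where $w$ does, so a bound on $v$ that holds $\mu_\theta$-a.e. also holds $\nu$-a.e. Hence on $\mathcal B_B$, for all large $m$ and all $n>m$, we have $dP_n/dP_m=\prod_{i=m+1}^nG_i$. Then $Z_{m,n}=\int (dP_n/dP_m)\,e^{-\sum_i\psi_i}\,dP_n$, and Jensen's inequality yields
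\begin{equation}\label{eq:DV}
\Dkl(P_n\Vert P_m)\le\ln Z_{m,n}+\sum_{i=m+1}^n\int\psi_i\,dP_n.
\end{equation}

\emph{Step 2: the compensator.} There is $C=C(B,t)$ such that
\[
(e^{2tx}-1)+(e^{2tx}-1)^2-2tx\le C\,\Phi(x)\qquad(x\le\ln B).
\]
Indeed, the left side divided by $\Phi$ extends continuously to $x=0$ and tends to $0$ at $-\infty$. Apply this with $x=\ln(v^\omega_{i,j}\wedge B)$, noting that $x\le\ln v^\omega_{i,j}$ and $\Phi(x)\le\Phi(\ln v^\omega_{i,j})$. Lemma~\ref{lem:change} with $U=B^{2t}$ and Lemma~\ref{lem:step}(b) give
\[
\int\phi^\omega_{i,j}\,d(K_{\theta_j}P_n)\le(2t+C)\,a^\omega_{i,j}+2B^{2t}H^2(\mu_{\theta_j},K_{\theta_j}P_n).
\]
Average over $j$ and $\omega$ with the sample path held fixed. This gives
\[
\int\psi_i\,dP_n\le(2t+C)\alpha_i+2B^{2t}\mathcal E(P_n).
\]
Insert this into \eqref{eq:DV} and take $n=n_k$ from Proposition~\ref{prop:basic}. Almost surely on $\mathcal B_B$, for all large $m$,
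\begin{equation}\label{eq:delta}
0\le\limsup_k\Dkl(P_{n_k}\Vert P_m)\le\delta_m:=\ln Z_m+(2t+C)\sum_{i>m}\alpha_i.
\end{equation}

\emph{Step 3: the term $\ln Z_m$.} By \eqref{eq:delta}, $\liminf_mZ_m\ge1$ almost surely on $\mathcal B_B$. Let $\Gamma_m=\{\Pr(\mathcal B_B\mid\mathcal F_m)>1/2\}\in\mathcal F_m$. By L\'evy's zero--one law, $\one_{\Gamma_m}\to\one_{\mathcal B_B}$ almost surely. Fatou's lemma gives
\[
\E\big[\one_{\mathcal B_B}\liminf_mZ_m\big]\le\liminf_m\E[\one_{\Gamma_m}Z_m]\le\lim_m\Pr(\Gamma_m)=\Pr(\mathcal B_B).
\]
So $\liminf_mZ_m=1$, and hence $\liminf_m\delta_m=0$, almost surely on $\mathcal B_B$. Lemma~\ref{lem:crit} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}
The divergence from $P^*$ will be carried by a small set on which the iterate has far too little mass. A rarely repeated constraint hides this deficit in auxiliary bits, at a small gain. Before that constraint is drawn again, other constraints move the deficit to a smaller set, where it is hidden once more. The hidden state can be kept for as long as we like, so $B_n$ has time to grow.

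\begin{proof}
Let $r_0$ be a large integer, $r_k=2^kr_0$, $\eps_k=1/r_k$ and $\pi_k=\eps_k^4$. We omit these subscripts when $k$ is fixed. Integers $M_k$ will be chosen in Step 2.

\emph{Step 1: the problem.} We build finite probability spaces $X_0,Y_0,X_1,Y_1,\dots$, each obtained from the previous one by appending an independent finite factor. Let $(\Lambda,P^*)$ be the infinite product, and write $p^*$ for any of its finite marginals.
\begin{itemize}
\item $X_0=\{0,1\}$, with $p^*(1)=\eps_0$. The point $0$ is called \emph{principal}.
\item $Y_k$ appends to $X_k$ independent bits $\xi_k=(\xi_{k,i})_{i\le M_k}$, each of mean $\pi_k$.
\item For $k\ge1$, $X_k$ appends to $(x,\xi_{k-1})\in Y_{k-1}$ a type $z\in\{0,\dots,r\}\cup\{0',\dots,r'\}$. With $b=1/(r+2)$, the types $1,\dots,r$ have probability $b$ each, type $0$ has probability $(1-\eps)b$, and each primed type has probability $\eps b$. Points of types $1,\dots,r$ are \emph{principal} and have the label $I=(x,\xi_{k-1})$. Every other point also carries an independent copy $\xi'_{k-1}$ of $\xi_{k-1}$, and has the label $I=(x,\xi'_{k-1})$.
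\end{itemize}
Under $P^*$, the label has law $p^*$ on $Y_{k-1}$ and is independent of the type. The nonprincipal points of $X_k$ have mass at most $2\eps_k$.

Let $P_0$ be the product measure that differs from $P^*$ only on $X_0$, where the mass of the point $1$ is lowered until $\Dkl(P^*\Vert P_0)=1$. Choose $W$ with $W^{-1}\le dP_0/dP^*\le W$.

\emph{Block $k$} consists of the following models:
\begin{itemize}
\item the projection $F_k$ onto $X_k$;
\item the \emph{erasure maps} $E_{k,i}$, $i\le M_k$, equal to $F_k$ if $\xi_{k,i}=1$ and to a fixed extra symbol otherwise;
\item for $k\ge1$, the $2r$ \emph{transfer maps} $(I,\one\{z\in\{j,j'\}\})$ and $(I,\one\{z\in\{0,j'\}\})$, $1\le j\le r$.
\end{itemize}
All data distributions are pushforwards of $P^*$. The constraints $F_k$ force $\MC=\{P^*\}$.

\emph{Step 2: the law of the draws.} We draw block $k$ with probability $\beta_k\in(0,2^{-k-1}]$, and a constant map with the remaining probability. Within block $k$, we draw a uniform transfer map with probability $1-\sigma_k$, a uniform erasure map with probability $\sigma_k(1-\eps_k)$, and $F_k$ with probability $\sigma_k\eps_k$. Here $\sigma_0=1$. Let $\tau_k$ be the first time at which $F_k$ is drawn, and $\tau_{-1}=0$. We choose the parameters so that the following events are likely.
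\begin{enumerate}[(a)]
\item Whenever an erasure map of block $k$ is drawn, the total variation errors of the current measure in the transfer constraints of block $k$ sum to at most $\eps_k^4/2$.
\item Up to time $\tau_k$, block $k$ is drawn at most $N_k=\lceil\sigma_k^{-1}\eps_k^{-2}\rceil$ times. At least one and at most $\eps_k^{-2}$ of these draws are erasure maps.
\item Block $k$ is first drawn after time $\max(\tau_{k-1},s_k)$, where $s_k$ is chosen so that $\ln B_n\ge2^{N_0+\dots+N_k}\ln W$ for all $n\ge s_k$.
\item No erasure map of block $k$ is drawn twice up to time $\tau_{k+1}$.
\end{enumerate}

For (a), let $k\ge1$ and call a time bad if the sum of errors exceeds $\eps^4/2$. At a bad time, a uniform transfer map has expected gain at least $\kappa=\frac12(\eps^5/4)^2$, by the inequalities of Pinsker and Jensen. The total gain is at most $1$, so the expected number of bad times is at most $1/(\beta_k(1-\sigma_k)\kappa)$. Thus (a) fails with probability at most $\sigma_k/((1-\sigma_k)\kappa)$, whatever the other parameters are. Choose $\sigma_k>0$ to make this at most $\eps_k$.

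The probability that no erasure map of block $k$ precedes $F_k$ is $\eps_k$. Two applications of Markov's inequality then show that (b) fails with probability at most $3\eps_k$. By Wald's identity, (c) fails with probability at most $\beta_k(\E\tau_{k-1}+s_k)$, and we choose the $\beta_k$ successively to make this at most $\eps_k$. None of these choices, nor the law of any $\tau_k$, depends on the integers $M_k$. Finally, take $M_k$ so large that (d) fails with probability at most $\eps_k$.

With probability at least $1-12\eps_0$, (a)--(d) hold for every $k$. We work on this event from now on.

\emph{Step 3: the steps that change the measure.} Call $(\tau_{k-1},\tau_k]$ \emph{epoch $k$}. By (c), no block beyond $k$ is drawn in it. Let $S_k$ be the set of $i$ such that $E_{k,i}$ is drawn in epoch $k$. Let $f$ be the density of the current measure with respect to $P^*$. A step with model $Q$ divides $f$ by $\E_{P^*}[f\mid Q]$. We claim that throughout epoch $k$:
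\begin{enumerate}[(i)]
\item $f$ depends only on the point of $X_k$ and on those bits $\xi_{k,i}$ whose erasure maps have been drawn;
\item if $k\ge1$, the marginal on $X_{k-1}$ is $p^*$, and $f$ does not depend on the \emph{unused} bits $\xi_{k-1,i},\xi'_{k-1,i}$, $i\notin S_{k-1}$.
\end{enumerate}
These hold at time $0$. They hold at the start of epoch $k$ if (i) held at the end of epoch $k-1$, because that epoch ends with $F_{k-1}$. We check that each step preserves them, writing $p$ for the current marginal on $X_k$.

A model from a block below $k$ is either a function on $X_{k-1}$ or, by (d), a map $E_{k-1,i}$ with $i\notin S_{k-1}$. By (ii), its factor is $1$.

A transfer map of block $k$ is a function on $X_k$ that determines the point of $X_{k-1}$. Under $P^*$, the unused bits of the label are independent of the pair formed by $f$ and the rest of the output. So the factor does not depend on unused bits, and (i) and (ii) persist.

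The factor of $F_k$ is $p^*/p$. Here $p/p^*$ is obtained from $f$ by integrating out $\xi_k$, so again (i) and (ii) persist.

When $E_{k,i}$ is drawn, (d) and (i) show that $\xi_{k,i}$ is still an independent bit of mean $\pi$. The factor is $p^*/p$ on $\{\xi_{k,i}=1\}$ and $1$ elsewhere. Thus
\begin{equation}\label{eq:erase}
p\ \text{ becomes }\ (1-\pi)p+\pi p^*,\qquad\text{and the gain is }\ \pi\,\Dkl(p^*\Vert p).
\end{equation}
This also preserves (i) and (ii), which proves the claim.

So only the draws from block $k$ act in epoch $k$, and there are at most $N_k$ of them. If $V^{-1}\le f\le V$, the next factor is at most $V$ and the next density lies in $[V^{-2},V^2]$. By (c), $\Vert v_{n,1}\Vert_\infty\le B_n$ for every $n$.

\emph{Step 4: the distance at the end of an epoch.} Let $q_k=\frac12\Vert P_{\tau_k}-P^*\Vert_{TV}$, so that $q_{-1}\le\eps_0$. We show that $q_k\le5\eps_k$.

Consider the measure $P$ just before an erasure step of block $k$ in epoch $k\ge1$. For a principal point $(y,j)\in X_k$,
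\[
p(y,j)\ge P(I=y,\ z\in\{j,j'\})-P(I=y,\ z\in\{0,j'\}).
\]
For $P=P^*$ the right side equals $\eps\,p^*(y,j)$. By (a), the sum of $(\eps p^*-p)^+$ over the principal points is at most $\eps^4/2$. Hence the principal points with $p<\eps p^*/2$ have $p^*$-mass at most $\eps^3$. This is also true for $k=0$, where $p(0)\ge p^*(0)$ throughout. At every other principal point $x$, the step changes the conditional mean of $\xi_{k,i}$ to
\[
\frac{\pi p^*(x)}{\pi p^*(x)+(1-\pi)p(x)}\le\frac{2\pi}{\eps}=2\eps^3.
\]
Each factor in epoch $k$ depends on $x\in X_k$ and on at most one bit of $\xi_k$, and no bit occurs twice. So the bits remain independent given $x$, and the conditional law of a bit changes only at its own erasure step. At time $\tau_k$ the marginal on $X_k$ is $p^*$. By (b),
\[
q_k\le2\eps+\eps^{-2}(\eps^3+2\eps^3)=5\eps.
\]

\emph{Step 5: the gain before the first erasure.} Let $k\ge1$. In this step, $p$ denotes the marginal of $P_{\tau_{k-1}}$ on $Y_{k-1}$. Then $\Dkl(p^*\Vert p)\le1$ and $q:=q_{k-1}=\sum_y(p^*(y)-p(y))^+\le10\eps$. Under $P_{\tau_{k-1}}$ the type has the same law as under $P^*$. By (ii), the label has law $p$ given a principal type, and law $p^*$ given any other type.

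Put $\Delta(y)=(1-\eps)b\,(p^*(y)-p(y))^+$. Reweight $P_{\tau_{k-1}}$ by a function of $(I,z)$ to obtain a measure $\tilde P$ with
\begin{align*}
\tilde P(I=y,z=j)&=P^*(I=y,z=j)-\Delta(y),\\
\tilde P(I=y,z=j')&=P^*(I=y,z=j')+\Delta(y),\qquad 0\le j\le r.
\end{align*}
This is a probability measure satisfying every transfer constraint of block $k$.

To bound its divergence, let $\kl(u,u')=u\ln(u/u')-u+u'$. This function is convex in $u$, is at most $u'-u$ for $u\le u'$, and is always at most $(u-u')\ln(u/u')$. For a principal type, the mass $bp$ is replaced by $b\,[\eps p^*+(1-\eps)(p^*\wedge p)]$. So these types together contribute at most $\eps+q$. Type $0$ contributes at most $q$. The masses of the primed types grow by a factor of at most $1/\eps$, so they contribute at most $q\ln(1/\eps)$. Therefore
\[
\Dkl(\tilde P\Vert P_{\tau_{k-1}})\le\gamma_k:=\eps+q\,(2+\ln(1/\eps)).
\]
By (b), only transfer maps act in epoch $k$ before the first erasure step of block $k$. By Lemma~\ref{lem:step}(a) with $\bar P=\tilde P$, their total gain is at most $\gamma_k$, and the measure $P$ that they produce satisfies $\Dkl(\tilde P\Vert P)\le\gamma_k$. Pinsker's inequality gives
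\begin{equation}\label{eq:near}
\tfrac12\Vert P-P^*\Vert_{TV}\le q_{k-1}+\sqrt{2\gamma_k}.
\end{equation}
For $k=0$ these conclusions hold with $\gamma_0=0$.

\emph{Step 6: the remaining gain.} Let $p$ again be the marginal on $X_k$. By \eqref{eq:erase}, the first erasure step gains at most $\pi$. By convexity, $-\ln(1-(1-\pi)u)\le u\ln(1/\pi)$ for $u\in[0,1]$. Taking $u=(1-p/p^*)^+$ and using \eqref{eq:near}, we find that just after this step
\[
\Dkl(p^*\Vert p)\le(q_{k-1}+\sqrt{2\gamma_k})\ln(1/\pi).
\]
Every later step of the epoch lowers $\Dkl(p^*\Vert p)$ by at least its gain. For transfer maps and $F_k$ this is Lemma~\ref{lem:step}(a) on $X_k$. For erasure maps it follows from \eqref{eq:erase} and convexity. So the total gain of epoch $k$ is at most
\[
\gamma_k+\pi_k+(q_{k-1}+\sqrt{2\gamma_k})\ln(1/\pi_k)\le C\eps_k^{1/3},
\]
with an absolute constant $C$. Choose $r_0$ so large that $C\sum_k\eps_k^{1/3}\le\eta$ and $12\eps_0\le\eta$. The equality in Lemma~\ref{lem:step}(a) then gives $\Dkl(P^*\Vert P_n)\ge1-\eta$ for every $n$.
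\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{pf:finite}
\begin{proof}
We may assume $\bar\rho(\theta)>0$ for every $\theta$. Let $\beta=\min_{\theta,l}\pi_{\theta,l}$, $C=4/\beta$ and $g(x)=x+C\Phi(x)$, with $g(-\infty)=+\infty$. Since $\Phi(x)\ge x^2/2$ for $x\le0$, we have $g\ge-1$.

Given real numbers $x_l$ with $z=\max_l|x_l|$, Hoeffding's lemma and \eqref{eq:Phi} give
\[
\ln\sum_l\pi_{\theta,l}e^{x_l}-\sum_l\pi_{\theta,l}x_l\le\min(z^2/2,\,2z)\le\frac{4z^2}{2+z}\le C\sum_l\pi_{\theta,l}\Phi(x_l).
\]
Hence $\ln K_\theta^*v\le K_\theta^*g(\ln v)$ for every factor $v$.

Fix $m<n$ and $R\ge2$, and put $U=(tn+R)/\beta$. For each $\theta$, sum over the steps with index $\theta$ in cycles $m+1,\dots,n$ to define
\[
x_\theta=\sum\ln v,\qquad y_\theta=\sum\Phi(\ln v),\qquad f_\theta=\sum g(\ln v).
\]
Let $A^\theta$ be the total gain of these steps, so that $\int x_\theta\,d\mu_\theta=A^\theta$ and $\int y_\theta\,d\mu_\theta\le A^\theta$. We claim that
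\begin{equation}\label{eq:cap}
\Big(\ln\frac{dP_n}{dP_m}\Big)\wedge R\le\sum_\theta K_\theta^*(f_\theta\wedge U).
\end{equation}
If no value $f_\theta(Q_{\theta,l}(\lambda))$ exceeds $U$, this follows at $\lambda$ from the preceding paragraph. Otherwise the right side is at least $\beta U-tn=R$, because $g\ge-1$.

Each sum has at most $U$ terms, so convexity and $\Phi(0)=0$ give $\Phi(x_\theta/U)\le y_\theta/U$. By \eqref{eq:Phi}, $u^2\wedge1\le3\Phi(u)$, and hence $(|x_\theta|\wedge U)^2\le3Uy_\theta$. Since $f_\theta=x_\theta+Cy_\theta\ge-U$ $\mu_\theta$-a.e.,
\[
(f_\theta\wedge U)^2\le2(|x_\theta|\wedge U)^2+2CUy_\theta\le(6+2C)\,Uy_\theta\qquad\mu_\theta\text{-a.e.}
\]
Lemma~\ref{lem:change} now gives
\[
\int(f_\theta\wedge U)\,d(K_\theta P_n)\le(7+3C)A^\theta+2UH^2(\mu_\theta,K_\theta P_n).
\]
Integrating \eqref{eq:cap} against $P_n$, we obtain
\[
\int\Big(\ln\frac{dP_n}{dP_m}\Big)\wedge R\;dP_n\le(7+3C)\sum_{i>m}A_i+\frac{2(tn+R)}{\beta\min_\theta\bar\rho(\theta)}\,\mathcal E(P_n).
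\]
The last term tends to zero along $n_k$. So Lemma~\ref{lem:crit} applies with $\delta_m=(7+3C)\sum_{i>m}A_i$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:entropy}}\label{pf:entropy}
\begin{proof}
Let $\Lambda=(\mathbb R/\mathbb Z)\times\{0,1\}$, $Q_1(x,y)=x$ and $Q_2(x,y)=x+\alpha y$, with $\alpha$ irrational. Let both data distributions be uniform. A measure satisfying the first constraint is described by $s(x)=P(y=1\mid x)$. The second constraint reads $s(x)=s(x-\alpha)$ a.e., so $\MC$ consists of the measures with constant $s$.

Let $\sigma(u)=1/(1+e^{-u})$. For a measurable real function $c$, let $P_n^c$ be the iterates started from the measure with $s=\sigma\circ c$. If $c$ is bounded, the divergence of a member of $\MC$ from $P_0^c$ is
\[
s\ln s+(1-s)\ln(1-s)-s\int c\,dx+\text{const}.
\]
This is least at $s=\sigma(\int c\,dx)$. By Theorem~\ref{thm:finite}, $P^c_n(y=1)\to\sigma(\int c\,dx)$.

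For any $c$, the density of $P_n^c$ at $(x,y)$, with respect to Lebesgue measure times counting measure, lies in $(0,1)$. It depends only on the values $c(x+i\alpha)$ with $|i|\le n$. So changing $c$ on a set of measure $\delta$ changes $P_n^c(y=1)$ by at most $(2n+1)\delta$.

Take disjoint intervals $J_k$ of positive length $|J_k|\le2^{-k}$, and set
\[
c_k=\sum_{i\le k}(-1)^{i+1}\frac{\one_{J_i}}{|J_i|},\qquad c=\lim_kc_k.
\]
The integrals of $c_k$ alternate between $1$ and $0$. We fix the lengths recursively. Given $c_k$, choose $m_k\ge k$ with $|P^{c_k}_{m_k}(y=1)-\sigma(\int c_k\,dx)|\le0.01$. Then require $(2m_k+1)\sum_{i>k}|J_i|\le0.01$. It follows that $P^c_{m_k}(y=1)$ exceeds $0.7$ for odd $k$ and is at most $0.52$ for even $k$.

Finally, let $\bar P$ be the measure with $s=1/2$. Then $|\ln(d\bar P/dP_0^c)|\le|c|+\ln2$, and $\int|c|^p\,dx=\sum_k|J_k|^{1-p}<\infty$ for $0<p<1$.
\end{proof}

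\end{document}
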